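# The Lovász Number Sets the Price of a Communication Topology in Linear-Quadratic Control of Reciprocal Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much linear-quadratic (LQ) performance a communication graph $G$ can lose against centralized control when the plant need not respect the graph. We treat fully actuated plants with a symmetric state matrix, for which the block-diagonal relaxation of the distributed LQ problem always returns a symmetric gain. The worst-case cost ratio of the best symmetric gain is exactly $(1+\sqrt{\vartheta(G)})^2/4$, where $\vartheta$ is the Lovász number. It is attained by multiplying the Riccati gain entrywise by a mask that depends only on $G$. The formula holds within a factor $6/5$ for all gains that are feasible for the relaxation. It holds exactly for all static gains if $G$ is perfect or $\vartheta(G)\le4$. Consequently, a balanced union of cliques is the best undirected topology for any link budget. We also exhibit a plant with $t$ agents on which $3t-2$ links give bounded cost, whereas the relaxation needs $\Omega(t^2)$ links.

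**Index Terms.** Linear-quadratic problem, sparse feedback, communication topology, Lovász number.

## I. Introduction

Feng, Li and Ni [1] connect the sparse feedback LQ (SF-LQ) problem with the distributed LQ problem with fixed communication topology (DFT-LQ). They relax both by requiring a block-diagonal Lyapunov matrix. A limit point of their Douglas-Rachford iteration then selects a topology and solves the relaxed DFT-LQ problem on it. This is optimality within a topology, and it suggests a further question: *what is the topology itself worth, and can its worth be read off from the graph?*

We answer this question for reciprocal plants in three steps. First, we show that the relaxation is governed by symmetric gains. Second, we compute the worst-case loss of a graph, which turns out to be a function of its Lovász number. Finally, we optimize over graphs and obtain the worst-case trade-off between links and cost in the SF-LQ problem.

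### A. Related Works

**1) DFT-LQ and SF-LQ Problems.** The block-diagonal parameterization goes back to Geromel *et al.* (1994) [2]. Furieri *et al.* (2019) [3] generalized it and related its feasibility to separable Lyapunov functions. Lin *et al.* (2013) [4] and Feng *et al.* (2025) [1], [5] developed splitting algorithms for selecting the links. For symmetric plants and gains the $\mathcal H_2$ cost is convex; see Dhingra and Jovanović (2015) [6]. These works concern the design of a gain for a given plant.

**2) Loss Relative to Centralized Control.** Motee and Sun (2017) [7], Shin *et al.* (2023) [8] and Zhang *et al.* (2022) [9] bound the loss caused by truncating the centralized gain. In [8] the loss decays exponentially with the communication radius. For our question these results have two limitations:

- The plant must be local, or spatially decaying, in the geometry used for communication. Otherwise truncation need not even stabilize; see Example 1.
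- The bounds depend on norms and stability margins of the plant, so they do not rank topologies.

**3) Worst-Case Value of Information.** Langbort and Delvenne (2010) [10] and Farokhi *et al.* (2013) [11] studied competitive ratios in LQ control when the designer has limited knowledge of the *model*. Closest in spirit to this paper is Grimsman *et al.* (2019) [12]. They bound the efficiency of distributed greedy submodular maximization through the fractional independence number, and use Turán's theorem to find optimal information graphs. We know of no such result for the DFT-LQ problem.

### B. Contributions

**1) Contributions for the DFT-LQ Problem.**

- We find the exact price of every undirected topology for symmetric gains, and a closed-form gain that attains it; see Theorem 1. The plant may be dense and unstable, and the price does not depend on its norm or on the block sizes.
- We extend the lower bound to the whole feasible set of the relaxation, within a factor $6/5$. We extend it without loss to all static gains on perfect graphs and on graphs with $\vartheta\le4$; see Theorem 2.

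**2) Contributions for the SF-LQ Problem.**

- We determine the best undirected topology for each link budget, among all static gains; see Theorem 3.
- We show that, within the relaxation, adapting the topology to the plant gains at most a constant factor in the worst case. On the extremal plant, a gain outside the relaxation needs far fewer links; see Theorem 4.

**Notation.** We write $[t]=\{1,\dots,t\}$, $\mathbf 1$ for an all-ones vector and $\circ$ for the entrywise product. The state is divided among $t$ agents with dimensions $n_1,\dots,n_t\geq1$ and $n=\sum_in_i$. Matrices $K\in\mathbb R^{n\times n}$ have blocks $K_{ij}\in\mathbb R^{n_i\times n_j}$. A *link* is a nonzero block, and $\|K\|_{t,t;0}$ counts the links. A *topology* is a simple undirected graph $G=([t],E)$. Its independence number is $\alpha(G)$, and
$$\mathcal K_G\doteq\{K: K_{ij}=0\text{ whenever }i\ne j,\ ij\notin E\}.$$
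Throughout,
$$\psi(\theta)\doteq\tfrac14\big(1+\sqrt\theta\big)^2 .$$

## II. Preliminaries

Consider the system
$$\dot x=Ax+B_2u+B_1w,\qquad z=Cx+Du,\qquad u=-Kx .$$

**Assumption 1** (reciprocal plant). $A=A^\top$, $B_1=B_2=I_n$, $C^\top D=0$, $D^\top D=I_n$ and $Q\doteq C^\top C\succ0$.

This class contains diffusion networks and linearized gradient flows with local actuators. The $\mathcal H_2$ cost of a stabilizing gain is
$$J(K)=\operatorname{Tr}\big((Q+K^\top K)\Sigma\big),\qquad (K-A)\Sigma+\Sigma(K-A)^\top=I. \tag{1}$$
The Riccati equation reads $(Y-A)^2=A^2+Q$. Hence the centralized optimum is
$$K^\star=A+H,\qquad J^\star=\operatorname{Tr}K^\star,\qquad H\doteq(A^2+Q)^{1/2}.$$
Operator monotonicity of the square root gives $H\succ\pm A$.

### A. DFT-LQ Problem

In the variables $X=W_1$ and $K=W_2^\top W_1^{-1}$, after eliminating $W_3$, the relaxed DFT-LQ problem of [1] is
$$
\begin{aligned}
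V_G\doteq\inf_{K,X}\ &\operatorname{Tr}\big((Q+K^\top K)X\big)\\
\text{s.t. }\ &(K-A)X+X(K-A)^\top\succeq I,\\
&X=\mathbf{blockdiag}(X_1,\dots,X_t)\succ0,\quad K\in\mathcal K_G .
\end{aligned}\tag{2}
$$
We call $K$ *certified* if the Lyapunov inequality in (2) holds for some block-diagonal $X\succ0$. Certified gains are stabilizing.

**Lemma 1.** Under Assumption 1, the following hold.

1. For every stabilizing $K$, the matrix $\Omega\doteq(K-A)\Sigma-\frac12I$ is skew-symmetric, and
$$J(K)=\operatorname{Tr}(H^2\Sigma)+\tfrac12\operatorname{Tr}(K+A)+\operatorname{Tr}(\Omega\Sigma^{-1}\Omega^\top). \tag{3}$$
2. A symmetric $K$ is stabilizing iff $K\succ A$. In that case $K$ is certified, $\Sigma=\frac12(K-A)^{-1}$ and $\Omega=0$.
3. For every certified $K\in\mathcal K_G$ there is a symmetric $\widehat K\in\mathcal K_G$ with $\widehat K\succ A$ and $\operatorname{Tr}\widehat K_{ii}=\operatorname{Tr}K_{ii}$ for all $i$.
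4. Every minimizer of (2) has $K=K^\top$.

*Proof.* The proof is in the Appendix. ∎

Describing a gain by $\Sigma$ and a skew-symmetric matrix is standard in covariance control [13]. Lemma 1 gives three nested classes of stabilizing gains in $\mathcal K_G$: symmetric gains, certified gains and all gains. The first contains the solutions of (2), and the second consists of its feasible gains. For $\bullet\in\{\mathrm{sym},\mathrm{cert},\mathrm{all}\}$, define the *price of $G$* as
$$\rho_\bullet(G)\doteq\sup_{(A,Q)}\ \inf_{K\in\mathcal K_G\text{ of class }\bullet}\ \frac{J(K)}{J^\star}.$$
The supremum is over reciprocal plants with the given block sizes. Clearly $\rho_{\rm all}\le\rho_{\rm cert}\le\rho_{\rm sym}$.

### B. Lovász Number

By Theorems 3 and 4 of Lovász [14], the number $\vartheta=\vartheta(G)$ has two descriptions:

- It is the minimum of $\lambda_{\max}(M)$ over symmetric $M$ with $M_{ij}=1$ whenever $i=j$ or $ij\notin E$.
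- It is the maximum of $\mathbf 1^\top B\mathbf 1$ over $B\succeq0$ with $\operatorname{Tr}B=1$ and $B_{ij}=0$ on $E$.

One has $\alpha(G)\le\vartheta(G)$, with equality for perfect graphs. Substituting $\Theta=\vartheta I-M+\mathbf 1\mathbf 1^\top$, and $B=Z\circ vv^\top$ with $\|v\|=1$, gives the form we need.

**Lemma 2** ([14]). There are symmetric $t\times t$ matrices $\Theta$ and $Z^*$ such that:

1. $\Theta\succeq\mathbf 1\mathbf 1^\top$, $\Theta_{ii}=\vartheta$, and $\Theta_{ij}=0$ for distinct nonadjacent $i,j$.
2. $Z^*\succeq0$, $Z^*_{ii}=1$, $Z^*_{ij}=0$ on $E$, and $\lambda_{\max}(Z^*)=\vartheta$.

## III. Price of a Fixed Topology

### A. Symmetric Gains

**Theorem 1.** For every topology $G$ and all block sizes,
$$\rho_{\rm sym}(G)=\frac{\big(1+\sqrt{\vartheta(G)}\big)^2}{4}.$$
Moreover, on every reciprocal plant, the gain
$$K_{ij}=\tfrac12\big(1+\vartheta^{-1/2}\big)\,\Theta_{ij}\,K^\star_{ij} \tag{4}$$
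belongs to $\mathcal K_G$, is symmetric and stabilizing, and satisfies $J(K)\le\psi(\vartheta)J^\star$.

*Proof.* The proof is in the Appendix. ∎

The mask in (4) comes from one semidefinite program of size $t$ and serves all plants. Positive semidefinite masks are familiar from covariance localization in ensemble Kalman filtering [15]. Here the relevant property is the stronger inequality $\Theta\succeq\mathbf 1\mathbf 1^\top$, which preserves stability.

The guarantee extends to other weights. Let $B_2$ be block-diagonal and invertible, and let $B_1B_1^\top,D^\top D\succ0$. Take $B_2u$ as the input. Since $J$ is monotone in the noise covariance and in the weights, the upper bound grows by at most the product of the condition numbers of $B_1B_1^\top$ and $B_2^{-\top}D^\top DB_2^{-1}$.

### B. Nonsymmetric Gains

The cost is not convex over nonsymmetric gains. The following inequality nevertheless bounds it globally.

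**Lemma 3.** Let Assumption 1 hold with $A=vv^\top$, $\|v\|=1$. Let $K$ be stabilizing, $Z\succeq0$ and $\mu\doteq v^\top Zv$. Suppose that either (a) $K=K^\top$, or (b) $Z\preceq4I$ and $Zv=\mu v$. Then
$$J(K)\ \ge\ 2\psi(\mu)+\tfrac12\operatorname{Tr}\big((I-Z)K\big).$$

**Theorem 2.** For every topology $G$ and all block sizes, the following hold.

1. $\rho_{\rm all}(G)\ge\psi\big(\max\{\alpha,\min\{\vartheta,4\}\}\big)$. In particular, if $\vartheta\le4$ or $\vartheta=\alpha$, then
$$\rho_{\rm all}(G)=\rho_{\rm cert}(G)=\rho_{\rm sym}(G)=\psi(\vartheta).$$
2. If $\vartheta>4$, then $\frac14(\vartheta+5)\le\rho_{\rm cert}(G)\le\psi(\vartheta)$.

*Proof.* Both results are proved in the Appendix. ∎

Since $6(\vartheta+5)-5(1+\sqrt\vartheta)^2=(\sqrt\vartheta-5)^2$, every graph satisfies
$$\tfrac56\,\psi(\vartheta)\le\rho_{\rm cert}(G)\le\psi(\vartheta).$$
Also, $\rho_{\rm cert}/\psi(\vartheta)\to1$ as $\vartheta\to\infty$. Part 1 covers all bipartite graphs, all chordal graphs and their complements. On these graphs, (4) is minimax optimal among all static gains.

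### C. Role of the Objective and of Reciprocity

By Theorem 1, the feasible set of (2) always contains a gain with ratio at most $\psi(\vartheta)$. The objective of (2) need not detect that gain.

**Proposition 1.** Let all agents be scalar, and consider reciprocal plants with $Q=qI$, $q>0$. Then $\sup V_G/J^\star=n$ for every $G$. If $G$ is complete, there is such a plant for which (2) has a unique optimal gain $K$, and $J(K)\ge nJ^\star/6$.

Some structure on $A$ is also needed for the price to be finite.

**Proposition 2.** If the condition $A=A^\top$ is removed from Assumption 1, then $\rho_{\rm all}(G)=\infty$ for every non-complete $G$.

*Proof.* Both results are proved in the Appendix. ∎

## IV. Price of a Link Budget

Let $T_r$ be the disjoint union of $r$ cliques on $[t]$ whose sizes $t_1,\dots,t_r$ differ by at most one. It allows $k_r\doteq\sum_at_a^2$ links. For $t\le k\le t^2$, put $r(k)\doteq\min\{r:k_r\le k\}$.

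**Theorem 3.** For each of the three classes of gains,
$$\min\{\rho_\bullet(G):\ t+2|E|\le k\}=\psi(r(k)),$$
and $T_{r(k)}$ attains the minimum.

In the SF-LQ problem the links are chosen after the plant is known, and they may be directed. A single plant shows that this freedom does little for certified gains. Let $v$ have the entry $t^{-1/2}$ in the first coordinate of each agent and zeros elsewhere. The *mean-field plant* has $A=vv^\top$ and $Q=\epsilon I$. Its centralized cost tends to $2$ as $\epsilon\downarrow0$.

**Theorem 4.** For the mean-field plant, the following hold.

1. Every symmetric stabilizing $K$ with at most $k$ links has $J(K)\ge2\psi(t^2/k)$.
2. Every certified $K$ with at most $k$ links has $J(K)\ge\frac12+\frac{t^2}{4k}$.
3. Let $\epsilon=n^{-4}$. For large $t$ there is a stabilizing gain with $3t-2$ links such that $J(K)\to12$ as $t\to\infty$, while $J^\star\to2$.

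*Proof.* Both theorems are proved in the Appendix. ∎

Suppose that $r$ divides $t$ and $k=t^2/r$. By Theorems 3 and 4, the worst-case ratio of the best symmetric gain with $k$ links is then exactly
$$\frac14\Big(1+\frac{t}{\sqrt k}\Big)^2,$$
whether or not the links may depend on the plant. For general $k$, cliques of size at most $\lfloor k/t\rfloor$ show that $r(k)\le4t^2/k$. The corresponding ratio for certified gains is therefore $\Theta(t^2/k)$.

The gain in part 3 uses the state of one agent as a relay. To reach $J\le13$ on the same plant, a certified gain needs at least $t^2/50$ links. Likewise, for $\gamma=1/t$, the SF-LQ objective $J(K)+\gamma\|K\|_{t,t;0}$ has infimum at most $15+o(1)$, but is at least $\sqrt t$ at every certified gain.

## V. Examples

**Example 1.** Five agents communicate on a ring.

**Solution.** Here $\alpha=2$ and $\vartheta=\sqrt5$ [14]. By Theorem 2, the price among all static gains is
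$$\tfrac14\big(1+5^{1/4}\big)^2\approx1.557 .$$
One may take $\Theta_{ij}=(5-\sqrt5)/2$ on the edges. Rule (4) then multiplies the diagonal blocks of $K^\star$ by about $1.866$ and the neighboring blocks by about $1.153$, and deletes the rest.

Plain truncation fails on the mean-field plant. As $\epsilon\downarrow0$, the truncated gain has an eigenvalue tending to $\frac25(1+2\cos\frac{4\pi}5)<0$. By Lemma 1, it is not stabilizing.

**Example 2.** An even number $t$ of agents may use about half of all possible links.

**Solution.** Two disjoint cliques have price $\psi(2)\approx1.457$. The balanced complete bipartite graph has price $\psi(t/2)>t/8$. Both values hold for all static gains. A uniformly random graph has $\vartheta=\Theta(\sqrt t)$ with high probability [16], so its price for symmetric or certified gains is $\Theta(\sqrt t)$. The best of the three topologies is the disconnected one.

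## VI. Conclusion

For reciprocal plants, the Lovász number measures what a topology can deliver within the block-diagonal relaxation. A fixed mask of the Riccati gain attains the symmetric price, and balanced cliques make the best use of a link budget. When $\vartheta>\max\{4,\alpha\}$, we have determined $\rho_{\rm cert}$ only within a factor $6/5$, and we have not determined $\rho_{\rm all}$. The relay in Theorem 4 suggests that $\rho_{\rm all}$ may then be smaller. Dynamic controllers are also left open.

## Appendix

### Proof of Lemma 1

**(i) Proof of 1) and 2).** Put $L=K-A$. By (1), $\Omega$ is skew-symmetric, and $L=(\frac12I+\Omega)\Sigma^{-1}$. The product of a symmetric and a skew-symmetric matrix has trace zero. Hence $\operatorname{Tr}L=\frac12\operatorname{Tr}\Sigma^{-1}$, $2\operatorname{Tr}(L\Sigma A)=\operatorname{Tr}A$, and
$$\operatorname{Tr}(L\Sigma L^\top)=\operatorname{Tr}\big(\Sigma^{-1}(\tfrac14I+\Omega^\top\Omega)\big)=\tfrac12\operatorname{Tr}L+\operatorname{Tr}(\Omega\Sigma^{-1}\Omega^\top).$$
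Substituting $K=A+L$ in (1) gives (3).

If $L$ is symmetric, then $-L$ is Hurwitz iff $L\succ0$. In that case $\Sigma=\frac12L^{-1}$ solves (1), and a large multiple of $I$ is a certificate.

**(ii) Proof of 3) and 4).** Let $(K,X)$ be feasible for (2). Let $\widehat K$ be the unique solution of
$$\widehat KX+X\widehat K=KX+XK^\top .$$
It is symmetric by uniqueness. For distinct nonadjacent $i,j$, the $(i,j)$ block reads $\widehat K_{ij}X_j+X_i\widehat K_{ij}=0$, so $\widehat K_{ij}=0$. Thus $(\widehat K,X)$ is feasible, and $\widehat K\succ A$ by 2).

The matrix $(K-\widehat K)X$ is skew-symmetric, and so are its diagonal blocks $(K_{ii}-\widehat K_{ii})X_i$. Multiplying such a block by $X_i^{-1}$ and taking the trace proves 3). Skew-symmetry also gives $\operatorname{Tr}((K-\widehat K)X\widehat K)=0$. Therefore
$$\operatorname{Tr}(KXK^\top)=\operatorname{Tr}(\widehat KX\widehat K)+\operatorname{Tr}\big((K-\widehat K)X(K-\widehat K)^\top\big),$$
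so a minimizer must have $K=\widehat K$. ∎

### Proof of Lemma 3

With $L$ and $\Omega$ as above, put
$$N\doteq\tfrac1{16}Z(4I-Z)+(\Omega+\tfrac14Z)^\top(\Omega+\tfrac14Z).$$
Expanding, and using $L=(\frac12I+\Omega)\Sigma^{-1}$, we obtain
$$
\begin{aligned}
\operatorname{Tr}(N\Sigma^{-1})&=\tfrac14\operatorname{Tr}(Z\Sigma^{-1})+\tfrac12\operatorname{Tr}(Z\Omega\Sigma^{-1})+\operatorname{Tr}(\Omega\Sigma^{-1}\Omega^\top)\\
&=\tfrac12\operatorname{Tr}(ZL)+\operatorname{Tr}(\Omega\Sigma^{-1}\Omega^\top).
\end{aligned}
$$
Since $\operatorname{Tr}A=1$ and $\operatorname{Tr}(ZL)=\operatorname{Tr}(ZK)-\mu$, identity (3) becomes
$$J(K)=\operatorname{Tr}(H^2\Sigma)+\operatorname{Tr}(N\Sigma^{-1})+\tfrac12(1+\mu)+\tfrac12\operatorname{Tr}\big((I-Z)K\big). \tag{5}$$

In both cases $N\succeq0$ and $v^\top Nv\ge\mu/4$. Indeed, in case (a) we have $\Omega=0$ and $N=Z/4$. In case (b) both terms of $N$ are positive semidefinite, and $v^\top\Omega v=0$ gives
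$$v^\top Nv=\tfrac1{16}\mu(4-\mu)+\|\Omega v\|^2+\tfrac1{16}\mu^2\ge\tfrac14\mu .$$

Let $\sigma=v^\top\Sigma v$. We have $H^2\succeq vv^\top$, and $\Sigma^{-1}\succeq vv^\top/\sigma$ by the Cauchy-Schwarz inequality. The first two terms of (5) therefore sum to at least $\sigma+\mu/(4\sigma)\ge\sqrt\mu$. Finally, $\sqrt\mu+\frac12(1+\mu)=2\psi(\mu)$. ∎

### Proof of Theorem 1

**(i) Upper bound.** Let $c=\frac12(1+\vartheta^{-1/2})$, and let $U\in\{0,1\}^{n\times t}$ assign coordinates to agents. The gain (4) is $K=c\,(U\Theta U^\top)\circ K^\star$. It is symmetric and lies in $\mathcal K_G$. We have $U\Theta U^\top\succeq\mathbf 1\mathbf 1^\top$ and $K^\star\succ0$, so the Schur product theorem gives $K\succeq cK^\star$. Also, $\operatorname{Tr}K=c\vartheta\operatorname{Tr}K^\star$.

Put $Y_\pm=\frac12(H\pm A)\succ0$. Then $H=Y_++Y_-$, $A=Y_+-Y_-$ and $K^\star=2Y_+$. Hence
$$K-A\succeq\vartheta^{-1/2}Y_++Y_-\succ0,$$
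and $K$ is stabilizing. Moreover,
$$
\begin{pmatrix}\vartheta^{1/2}Y_++Y_-&H\\H&K-A\end{pmatrix}\succeq
\begin{pmatrix}\vartheta^{1/2}&1\\1&\vartheta^{-1/2}\end{pmatrix}\otimes Y_++\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes Y_-\succeq0 .
$$
Taking a Schur complement gives $H(K-A)^{-1}H\preceq\vartheta^{1/2}Y_++Y_-$. By Lemma 1,
$$
\begin{aligned}
2J(K)&=\operatorname{Tr}\big(H(K-A)^{-1}H\big)+\operatorname{Tr}K+\operatorname{Tr}A\\
&\le\big(\sqrt\vartheta\operatorname{Tr}Y_++\operatorname{Tr}Y_-\big)+(\vartheta+\sqrt\vartheta)\operatorname{Tr}Y_++\big(\operatorname{Tr}Y_+-\operatorname{Tr}Y_-\big)\\
&=(1+\sqrt\vartheta)^2\operatorname{Tr}Y_+=2\psi(\vartheta)J^\star .
\end{aligned}
$$

**(ii) Lower bound.** Let $Z\succeq0$ be a $t\times t$ matrix that has unit diagonal and vanishes on $E$. *Lift* it to size $n$ by placing it on the first coordinates of the agents and placing the identity on the other coordinates. The lift has identity diagonal blocks, and its blocks on $E$ vanish. Hence
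$$\operatorname{Tr}(ZK)=\operatorname{Tr}K\qquad\text{for all }K\in\mathcal K_G. \tag{6}$$

The lift of $Z^*$ satisfies $0\preceq Z^*\preceq\vartheta I$, and $Z^*v=\vartheta v$ for some unit vector $v$. Consider the plant
$$A=vv^\top,\qquad Q=\epsilon I,\qquad J^\star=1+\sqrt{1+\epsilon}+(n-1)\sqrt\epsilon . \tag{7}$$
By Lemma 3(a) and (6), every symmetric stabilizing $K\in\mathcal K_G$ has $J(K)\ge2\psi(\vartheta)$. Since $J^\star\to2$ as $\epsilon\downarrow0$, the claim follows. ∎

### Proof of Theorem 2

We first show that very fast stable states cannot serve as relays. Write $J_A$ and $J_A^\star$ for the cost (1) and its centralized minimum when $Q=\epsilon I$, with $\epsilon>0$ fixed. Set $J_A(K)=\infty$ if $K$ is not stabilizing.

**Lemma 4.** Choose one coordinate from each of $a$ pairwise nonadjacent agents, and list these coordinates first. For any $A_0\in\mathbb R^{a\times a}$, let $A_\beta=\mathbf{blockdiag}(A_0,-\beta I_{n-a})$. Then, as $\beta\to\infty$,
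$$J^\star_{A_\beta}\to J^\star_{A_0},\qquad\liminf_{\beta\to\infty}\ \inf_{K\in\mathcal K_G}J_{A_\beta}(K)\ \ge\ \inf_{K_0\text{ diagonal}}J_{A_0}(K_0).$$

*Proof.* The first claim follows from $J^\star_{A_\beta}=J^\star_{A_0}+(n-a)(\sqrt{\beta^2+\epsilon}-\beta)$.

For the second, take a sequence $\beta\to\infty$ and gains $K\in\mathcal K_G$ whose costs tend to $\ell<\infty$. Then $\Sigma$, $K\Sigma^{1/2}$ and $K\Sigma$ are bounded. We have
$$A_\beta\Sigma+\Sigma A_\beta^\top+I=K\Sigma+\Sigma K^\top, \tag{8}$$
and, uniformly over unit vectors $y$,
$$y^\top K\Sigma y=O\big((y^\top\Sigma y)^{1/2}\big). \tag{9}$$
Use the subscript $s$ for the chosen coordinates and $f$ for the others. The blocks of (8) give the following.

- The $sf$ block gives $(A_0-\beta I)\Sigma_{sf}=O(1)$, so $\Sigma_{sf}=O(1/\beta)$.
- The $ff$ block gives $\Sigma_{ff}=O(1/\beta)$. By (9) its right side then tends to zero, so $2\beta\Sigma_{ff}\to I$.
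- Along a subsequence, $\Sigma_{ss}\to\Sigma_0$. If $\Sigma_0y=0$ for a unit vector $y$, then the $ss$ block and (9) give $1=0$. Hence $\Sigma_0\succ0$.

With $S=\mathbf{blockdiag}(I_a,\sqrt\beta I_{n-a})$, it follows that $S\Sigma S\to\mathbf{blockdiag}(\Sigma_0,\frac12I)\succ0$. The matrix
$$K\Sigma K^\top=(KS^{-1})(S\Sigma S)(KS^{-1})^\top$$
is bounded, so $KS^{-1}$ is bounded, and we may assume that it converges. Thus $K_{sf}=O(\sqrt\beta)$ and $K_{ss}\to K_0$. The matrix $K_0$ is diagonal because the chosen agents are nonadjacent.

Now $(K\Sigma)_{ss}=K_{ss}\Sigma_{ss}+K_{sf}\Sigma_{fs}\to K_0\Sigma_0$. The $ss$ block of (8) yields
$$(K_0-A_0)\Sigma_0+\Sigma_0(K_0-A_0)^\top=I .$$
So $K_0$ stabilizes $A_0$ with Gramian $\Sigma_0$. Since the limit of $S\Sigma S$ is block-diagonal,
$$\ell\ge\epsilon\operatorname{Tr}\Sigma_0+\operatorname{Tr}(K_0\Sigma_0K_0^\top)=J_{A_0}(K_0).\qquad∎$$

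We now prove the theorem. All upper bounds follow from Theorem 1.

**(i) Proof of 1).** Take $a=\alpha$ and $A_0=\mathbf 1\mathbf 1^\top/\alpha$ in Lemma 4. A diagonal $K_0$ is symmetric, so Lemma 3(a) with $Z=\mathbf 1\mathbf 1^\top$ gives $J_{A_0}(K_0)\ge2\psi(\alpha)$. Letting $\beta\to\infty$ and then $\epsilon\downarrow0$ shows $\rho_{\rm all}\ge\psi(\alpha)$.

Next use the plant (7), and let $\mu=\min\{\vartheta,4\}$. Choose the convex combination $Z$ of $I$ and $Z^*$ for which $Zv=\mu v$. It satisfies (6) and $0\preceq Z\preceq4I$. By Lemma 3(b), every stabilizing $K\in\mathcal K_G$ has $J(K)\ge2\psi(\mu)$. Hence $\rho_{\rm all}\ge\psi(\mu)$.

**(ii) Proof of 2).** Let $A=vv^\top$ with $\|v\|=1$, and let $K\in\mathcal K_G$ be certified. For any $Z\succeq0$ satisfying (6), part 3 of Lemma 1 gives
$$\operatorname{Tr}K=\operatorname{Tr}\widehat K=\operatorname{Tr}(Z\widehat K)\ge v^\top Zv. \tag{10}$$
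On the plant (7), the choice $Z=Z^*$ yields $\operatorname{Tr}K\ge\vartheta$. Now apply Lemma 3(b) to the matrix $(4/\vartheta)Z^*$:
$$J(K)\ge2\psi(4)+\tfrac12\Big(1-\frac4\vartheta\Big)\operatorname{Tr}K\ge\frac92+\frac{\vartheta-4}2=\frac{\vartheta+5}2 .$$
Divide by $J^\star$ and let $\epsilon\downarrow0$. ∎

### Proof of Proposition 1

Let $a=\lambda_{\max}(A)$ and $h=\sqrt{a^2+q}$. The pair $K=(a+h)I$, $X=I/(2h)$ is feasible for every $G$. Its objective value is $n(a+h)\le nJ^\star$.

For the converse, let $v=\mathbf 1/\sqrt n$ and $\kappa,\beta>0$, and take
$$A=-vv^\top-\beta(I-vv^\top),\qquad q=(\kappa^2+2\kappa)/n .$$
Then $J^\star\le\frac q2\big(1+\frac{n-1}\beta\big)$. A feasible pair satisfies $\operatorname{Tr}X=n\,v^\top Xv$ and $v^\top KXv+v^\top Xv\ge\frac12$. Its objective value therefore equals
$$\operatorname{Tr}\big((K-\kappa vv^\top)X(K-\kappa vv^\top)^\top\big)+2\kappa\,(v^\top KXv+v^\top Xv)\ \ge\ \kappa. \tag{11}$$
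Letting $\beta\to\infty$ gives $\sup V_G/J^\star\ge2\kappa/q=2n/(2+\kappa)$. Now let $\kappa\downarrow0$.

If $G$ is complete, take $\kappa=1$ and $\beta\ge2$. The pair $(vv^\top,I/4)$ is feasible with value $1$. By (11), $K=vv^\top$ is the unique optimal gain. It has $J(K)\ge(1+q)/4$ with $q=3/n$, so $J(K)/J^\star\ge n/6$ for large $\beta$. ∎

### Proof of Proposition 2

By Lemma 4, it suffices to treat two scalar agents with diagonal gains. In the orthonormal basis $(1,\pm1)/\sqrt2$, these gains have the form $\left(\begin{smallmatrix}g&d\\d&g\end{smallmatrix}\right)$. In the same basis, let $A_0=\left(\begin{smallmatrix}1&0\\m&-1\end{smallmatrix}\right)$ with $m>0$. The centralized gain $\left(\begin{smallmatrix}2&0\\0&0\end{smallmatrix}\right)$ is stabilizing and has control cost $2$. We may thus choose $\epsilon=\epsilon(m)$ so that $J^\star_{A_0}\le3$.

Put $a_0=g^2-1+d(m-d)$. For a structured gain, the transfer function from the first disturbance to $-u$ is
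$$\frac1{s^2+2gs+a_0}\begin{pmatrix}gs+a_0+1+g\\ds+d+gm\end{pmatrix}.$$
The denominator is the closed-loop characteristic polynomial, so stability means $g,a_0>0$. Computing the squared $\mathcal H_2$ norm gives
$$J\ge\frac{g^2+d^2}{4g}+\frac{(a_0+1+g)^2+(d+gm)^2}{4ga_0}.$$
Suppose $J\le b$. The first term gives $g\le4b$ and $|d|\le4b$. The second gives $(a_0+1)^2/a_0\le4gb$, so $g\ge1/b$ and $a_0\le16b^2$. It also gives $|d+gm|\le16b^2$. Hence $m\le16b^3+4b^2$, and the best structured cost tends to infinity with $m$. ∎

### Proof of Theorem 3

By Turán's theorem [17], a graph on $t$ vertices with independence number $\alpha$ has at least as many edges as $T_\alpha$. Thus $t+2|E|\le k$ implies $k_\alpha\le k$, and so $\alpha\ge r(k)$. Theorem 2 gives $\rho_{\rm all}(G)\ge\psi(r(k))$. Since $\vartheta(T_r)=\alpha(T_r)=r$, Theorem 1 gives equality for $T_{r(k)}$ in all three classes. ∎

### Proof of Theorem 4

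**(i) Proof of 1) and 2).** Let $K$ be certified with at most $k$ links. Define $G$ by joining $i\ne j$ whenever $K_{ij}\ne0$ or $K_{ji}\ne0$. Since $\widehat K\succ A\succeq0$, Lemma 1 shows that every $K_{ii}$ is nonzero. Put $d_i=1+\deg i$ and $m=\sum_id_i$. Then $m\le2k$, and $m\le k$ if $K$ is symmetric.

We use the random ordering argument of Caro and Wei; see [17]. Order the agents uniformly at random, and let $\mathbb I$ consist of those that precede all their neighbors. This set is independent, and it contains $i$ with probability $1/d_i$.

Put $\xi_i=\sqrt{d_i}$ for $i\in\mathbb I$ and $\xi_i=0$ otherwise. The matrix $Z=\mathbb E[\xi\xi^\top]\succeq0$ has unit diagonal and vanishes on $E$, so its lift satisfies (6). Two applications of Jensen's inequality give
$$v^\top Zv=\frac1t\,\mathbb E\big[(\mathbf 1^\top\xi)^2\big]\ge\frac1t\Big(\sum_id_i^{-1/2}\Big)^2\ge\frac{t^2}m .$$
Lemma 3(a) now proves 1). For 2), combine (3) and (10) to get $J(K)\ge\frac12(1+\operatorname{Tr}K)\ge\frac12(1+t^2/m)$.

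**(ii) Proof of 3).** Let $e$ be the first coordinate vector of agent $1$. Write $v=t^{-1/2}e+(1-1/t)^{1/2}p$, where $p\perp e$ is a unit vector. The gain
$$K=2\big(ee^\top+pe^\top-ep^\top\big)+\sqrt\epsilon\,I$$
has $3t-2$ links. The closed loop splits between $\operatorname{span}\{p,e\}$ and its orthogonal complement. On the complement it is stable, with cost $(n-2)\sqrt\epsilon\to0$.

In the basis $(p,e)$, as $t\to\infty$,
$$K\to\begin{pmatrix}0&2\\-2&2\end{pmatrix},\qquad A-K\to\begin{pmatrix}1&-2\\2&-2\end{pmatrix}.$$
The second limit has trace $-1$ and determinant $2$, so it is Hurwitz. Its Gramian is
$$\Sigma=\begin{pmatrix}5/2&3/2\\3/2&7/4\end{pmatrix},$$
which gives $\operatorname{Tr}(K\Sigma K^\top)=12$ in the limit. By continuity, $K$ is stabilizing for large $t$ and $J(K)\to12$. Finally, the formula in (7) gives $J^\star\to2$. ∎
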